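# The Sharp Last-Iterate Rate of Fixed-Penalty ADMM for Massive Data Classification

Claude

*Autonomous unpublished manuscript*

This paper asks how the number of ADMM iterations in the neural network equivalent model [1] depends on the sample size, and which penalty should be used. The answer comes from a general theorem: for a Lipschitz convex loss, the last iterate of ADMM with the best constant penalty has worst-case error of exact order $T^{-3/4}$ after $T$ iterations. Earlier bounds give $T^{-1/2}$.

There are five parts. Appendix A describes the problem, earlier work and the main results. Appendixes B and C prove the upper bounds. Appendix D gives matching examples, and Appendix E determines the iteration counts for massive data classification.

## Appendix A The problem and the main results

The model of Yu, Han, Tang and Wu [1] fixes the hidden layer of a network. From $m$ samples with labels $y_i\in\{-1,1\}$ it builds a feature matrix $A\in\mathbb R^{m\times N}$ and minimizes $f(A\mu)$, where

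$$f(\nu)=\frac1m\sum_{i=1}^m(1-y_i\nu_i)_+.\tag{A1}$$

The solver is the proximal ADMM of [2], with the same penalty for every $m$. According to [1, Appendix D.2.2], the iteration count first rises with $m$, then falls, and finally levels off.

Two very different scales occur here. The distance from the initial point to a solution is typically of order $\sqrt m$, whereas the Lipschitz constant of (A1) is $1/\sqrt m$. The usual analysis merges them into one radius, and its bound grows with $m$. We show that they are forgotten at different speeds.

We work with the general problem

$$\min_\mu F(\mu):=f(A\mu)+g(\mu)\tag{A2}$$

in Euclidean spaces of any dimension. Here $f$ is convex and $L$-Lipschitz, $g$ is proper, closed and convex, and a minimizer $\mu^*$ exists, with value $F^*$. For a positive semidefinite matrix $P$, write $\|\mu\|_P^2=\langle\mu,P\mu\rangle$.

---

**Algorithm A1** Proximal ADMM with a constant penalty

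**Input:** $\beta>0$, $P\succeq0$, and $(\mu^0,\nu^0,\omega^0)$ with $\omega^0\in\partial f(\nu^0)$.

**Update:** for $t=1,2,\dots$,

$$\begin{aligned}
\mu^t&\in\arg\min_\mu\Big\{g(\mu)+\langle\omega^{t-1},A\mu\rangle+\tfrac\beta2\|A\mu-\nu^{t-1}\|^2+\tfrac\beta2\|\mu-\mu^{t-1}\|_P^2\Big\},\\
\nu^t&=\arg\min_\nu\Big\{f(\nu)-\langle\omega^{t-1},\nu\rangle+\tfrac\beta2\|A\mu^t-\nu\|^2\Big\},\\
\omega^t&=\omega^{t-1}+\beta(A\mu^t-\nu^t).
\end{aligned}$$

**Output:** the last iterate $\mu^T$.

---

We assume that the first subproblem is solvable, as it is when $A^{\top}A+P\succ0$. The condition on $\omega^0$ holds automatically after one step from any starting point. The algorithm includes Douglas–Rachford splitting ($A=I$, $P=0$) and the Chambolle–Pock method [3] ($P=\|A\|^2I-A^{\top}A$).

Define the initial distance and the stopping residual by

$$\begin{aligned}
D^2&=\|\nu^0-A\mu^*\|^2+\|\mu^0-\mu^*\|_P^2,\\
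R_t^2&=\beta\|\mu^t-\mu^{t-1}\|_P^2+\beta\|\nu^t-\nu^{t-1}\|^2+\beta^{-1}\|\omega^t-\omega^{t-1}\|^2.
\end{aligned}$$

The algorithms of [1, 2] stop when $R_t^2<tol$.

The closest earlier results are those of He and Yuan [4] and Davis and Yin [5]. In our notation they give

$$R_T=O\Big(\frac{\sqrt\beta D+L/\sqrt\beta}{\sqrt T}\Big),\qquad F(\mu^T)-F^*=O\Big(\frac{\beta D^2+L^2/\beta}{\sqrt T}\Big).$$

Optimizing the second bound over $\beta$ yields $LD/\sqrt T$, the rate of the subgradient method. Davis and Yin also construct examples on which Douglas–Rachford splitting is nearly that slow, and [6] gives recent lower bounds of order $T^{-1/2}$ for KKT residuals.

The rate $O(1/T)$ is known for averaged iterates [7] and for accelerated variants [8]. For the unmodified last iterate, Liu and Hu [9] recover the exact proximal point constant of [10] when one function has a Lipschitz gradient and the stepsize is suitably bounded. The next theorem needs no differentiability, averaging or modification.

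**Theorem 1.** For every $\beta>0$ and $T\ge1$,

$$R_T\le\frac{2\sqrt\beta D}{T}+\frac{28L}{\sqrt{\beta T}},\tag{A3}$$

$$F(\mu^T)-F^*\le\frac{\beta D^2}{4T-2-2\log T}+\frac{32LD}{T}+\frac{334L^2}{\beta\sqrt T}.\tag{A4}$$

In particular, for $L,D>0$, the penalty $\beta=LT^{1/4}/D$ gives

$$F(\mu^T)-F^*\le367\,LD\,T^{-3/4}.$$

Any upper bound on the initial distance can be used in place of $D$. Both estimates have the correct order for every penalty.

**Theorem 2.** Let $L,D,\beta>0$ and $T\ge16$. There is an instance with $L$-Lipschitz $f$ and initial distance at most $D$ such that

$$R_T^2\ge\frac{\beta D^2}{4T^2}+\frac{e^{-8}L^2}{\beta T},\qquad F(\mu^T)-F^*\ge\frac{\beta D^2}{4T}+\frac{e^{-4}L^2}{\beta\sqrt T}.$$

There is also such an instance with $\min_{1\le t\le T}F(\mu^t)-F^*\ge e^{-4}LD\,T^{-3/4}$.

Thus $3/4$ is the exact exponent for the last iterate and for the best iterate. Moreover, as $T\to\infty$, the worst-case last-iterate error is asymptotic to the proximal point value $\beta D^2/(4T)$ if and only if $\beta D/(LT^{1/4})\to\infty$. Apart from this leading constant $1/4$, we have not optimized the constants.

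## Appendix B Convergence of ADMM

We first remove $\beta$ and $P$ from the notation. Put

$$J\mu=(A\mu,P^{1/2}\mu),\quad x_t=J\mu^t,\quad v_t=(\nu^t,P^{1/2}\mu^t),\quad w_t=(\omega^t/\beta,0).$$

**In Appendixes B and C, the functions $f,g,F$ are divided by $\beta$**, and $f$ is extended by $f(\nu,\xi)=f(\nu)$. Its Lipschitz constant is then $\Lambda=L/\beta$, and $D=\|v_0-J\mu^*\|$. For $t\ge1$, let

$$d_t=v_t-v_{t-1},\quad q_t=w_t-w_{t-1},\quad h_t=d_t+q_t,\quad r_t=\|h_t\|.$$

The three updates say that

$$J^{\top}u_t\in\partial g(\mu^t)\ \text{ for }u_t:=-d_t-w_t,\qquad w_t\in\partial f(v_t),\qquad x_t=v_t+q_t.\tag{B1}$$

The middle relation also holds at $t=0$. Hence $\|w_t\|\le\Lambda$ and $\langle d_t,q_t\rangle\ge0$. Since $R_t^2=\beta(\|d_t\|^2+\|q_t\|^2)$, we obtain

$$\|d_t\|,\|q_t\|\le r_t,\qquad \tfrac12\beta r_t^2\le R_t^2\le\beta r_t^2.\tag{B2}$$

The first lemma is the standard firm nonexpansiveness of the iteration [4, 5].

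**Lemma 1.** For $t\ge1$, we have $\|h_{t+1}-h_t\|^2\le r_t^2-r_{t+1}^2$.

*Proof.* By (B1), $u_{t+1}-u_t=d_t-h_{t+1}$ and $x_{t+1}-x_t=h_{t+1}-q_t$. Monotonicity of $\partial g$ gives

$$0\le\langle d_t-h_{t+1},h_{t+1}-q_t\rangle=\langle h_t,h_{t+1}\rangle-r_{t+1}^2-\langle d_t,q_t\rangle.$$

Therefore $\langle h_t,h_{t+1}\rangle\ge r_{t+1}^2$, which is the claim. ∎

Next we compare the Lagrangian values

$$K_t=g(\mu^t)+f(v_t)+\langle w_t,q_t\rangle.$$

**Lemma 2.** For $s,t\ge1$ and $\bar\mu\in\operatorname{dom}g$, with $\bar x=J\bar\mu$,

$$F(\mu^t)\le K_t+2\Lambda r_t,\tag{B3}$$

$$K_t-F(\bar\mu)\le-\langle d_t,x_t-\bar x\rangle\le\tfrac12\big(\|v_{t-1}-\bar x\|^2-\|v_t-\bar x\|^2\big),\tag{B4}$$

$$K_t-K_s\le-\langle d_t,x_t-x_s\rangle+\langle w_t-w_s,q_s\rangle.\tag{B5}$$

*Proof.* The Lipschitz property and $\|w_t\|\le\Lambda$ give (B3). For any $v$, adding the subgradient inequalities from (B1) gives

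$$K_t\le g(\bar\mu)+f(v)+\langle w_t,\bar x-v\rangle-\langle d_t,x_t-\bar x\rangle.$$

The choice $(\bar\mu,v)=(\mu^s,v_s)$ proves (B5), and $v=\bar x$ proves the first inequality of (B4). The second follows from $x_t=v_t+q_t$, from $\langle d_t,q_t\rangle\ge0$, and from

$$-2\langle d_t,v_t-\bar x\rangle=\|v_{t-1}-\bar x\|^2-\|v_t-\bar x\|^2-\|d_t\|^2.\qquad∎$$

Lagrangian descent arguments, as in [11], use smoothness to control the multiplier increments. Here we only know that the multipliers are bounded. Summation by parts converts their increments into second differences, which Lemma 1 controls.

**Lemma 3.** For $\bar\mu\in\operatorname{dom}g$ and $T\ge1$, put $\bar D^2=\|v_0-J\bar\mu\|^2+2T(F(\bar\mu)-F^*)$. Then

$$r_T\le\frac{2\bar D}{T}+\frac{28\Lambda}{\sqrt T}.$$

*Proof.* Let $W_t=w_t+w_{t-1}$, so that $\|W_t\|\le2\Lambda$. For consecutive indices, (B5) reads

$$K_{t+1}-K_t\le-r_{t+1}^2+\langle h_{t+1},W_{t+1}-W_t\rangle.$$

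Hence $E_t:=K_t-F^*-\langle h_t,W_t\rangle$ satisfies

$$r_{t+1}^2\le E_t-E_{t+1}+2\Lambda\|h_{t+1}-h_t\|.$$

Multiplying by $t$ and summing, we get

$$\sum_{t=1}^{T-1}t\,r_{t+1}^2\le\sum_{t=1}^TE_t-TE_T+2\Lambda\sum_{t=1}^{T-1}t\|h_{t+1}-h_t\|.\tag{B6}$$

Set $S=\sum_{t=1}^T(2t-1)r_t^2$. Since $r_t$ is nonincreasing, $Tr_T\le\sqrt S$. By (B4), (B3) and Lemma 1 respectively, together with the Cauchy–Schwarz inequality,

$$\sum_{t=1}^TE_t\le\tfrac12\bar D^2+2\Lambda\sqrt{TS},\qquad -TE_T\le4\Lambda Tr_T\le4\Lambda\sqrt S,$$

$$\sum_{t=1}^{T-1}t\|h_{t+1}-h_t\|\le\Big(T\sum_{t=1}^{T-1}t^2(r_t^2-r_{t+1}^2)\Big)^{1/2}\le\sqrt{TS}.$$

So the right side of (B6) is at most $\frac12\bar D^2+8\Lambda\sqrt{TS}$.

For the first step, $x_1=v_0+h_1$. Thus (B3) and (B4) give

$$\langle d_1,h_1\rangle\le F(\bar\mu)-F^*+(\bar D+2\Lambda)r_1.$$

Also $\langle q_1,h_1\rangle\le2\Lambda r_1$, so $r_1^2\le\frac12\bar D^2+(\bar D+4\Lambda)\sqrt S$. Since $2t-1\le3(t-1)$ for $t\ge2$, we conclude that

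$$S\le2\bar D^2+(\bar D+28\Lambda\sqrt T)\sqrt S.$$

This forces $\sqrt S\le2\bar D+28\Lambda\sqrt T$, and the lemma follows. ∎

## Appendix C Proof of Theorem 1

The usual passage from residuals to objective values multiplies $r_T$ by $D$. It leaves a term $\Lambda D/\sqrt T$, which no choice of penalty improves. We instead compare all pairs of iterates. Our tools are the next inequality and the moving comparison point that Zamani and Glineur [12] introduced for subgradient methods.

**Lemma 4.** For $1\le s<t$,

$$K_t-K_s\le\tfrac12\big(\|v_{t-1}-v_s\|^2-\|v_t-v_s\|^2\big)+\tfrac12\big(\|w_t-w_{s-1}\|^2-\|w_t-w_s\|^2\big).\tag{C1}$$

*Proof.* Substitute $x_t-x_s=v_t-v_s+q_t-q_s$ and expand the squares. The right side of (C1) exceeds that of (B5) by $\frac12\|d_t-q_s\|^2+\langle d_t,q_t\rangle\ge0$. ∎

The primal part of (C1) telescopes in $t$, and the dual part telescopes in $s$. We use both facts.

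**Lemma 5.** With $\rho=r_{\lceil T/2\rceil}$,

$$K_T-F^*\le\frac{D^2}{4T-2-2\log T}+6\Lambda\rho+\frac{14\Lambda^2}{T}.$$

*Proof.* **Weights.** Put $\Theta_{T+1}=0$. For $s=T,\dots,1$, define $\Theta_s>0$ by $\Theta_s-1/\Theta_s=\Theta_{s+1}$, and let $\theta_s=1/\Theta_s$. Then $\theta_1<\dots<\theta_T=1$, and

$$\Theta_s=\sum_{t=s}^T\theta_t,\qquad \Theta_s^2=\Theta_{s+1}^2+2-\theta_s^2.$$

It follows that

$$\theta_s^2\le\frac1{T-s+1},\qquad \Theta_1^2\ge2T-1-\log T.\tag{C2}$$

For $1\le s<T$, let $\delta_s=\theta_{s+1}-\theta_s$. Then $\delta_s=\theta_s^2\theta_{s+1}$, that is, $\delta_s\Theta_{s+1}=\theta_s^2$.

Add (B4) for $\bar\mu=\mu^*$ with weights $\theta_1\theta_t$, and (C1) with weights $\delta_s\theta_t$, over all indices up to $T$. For $t<T$, the coefficient of $K_t$ is $\theta_t^2-\delta_t\Theta_{t+1}=0$. The coefficients of $K_T$ and $F^*$ are $1$ and $-1$. The left side is therefore $K_T-F^*$.

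**Primal terms.** Define the convex combination

$$c_t=\theta_t^{-1}\Big(\theta_1J\mu^*+\sum_{s=1}^{t-1}\delta_sv_s\Big).$$

The expression $\|v_{t-1}-c\|^2-\|v_t-c\|^2$ is affine in $c$, so the primal terms add up to

$$\frac12\sum_{t=1}^T\theta_t^2\big(\|v_{t-1}-c_t\|^2-\|v_t-c_t\|^2\big).$$

Since $\theta_{t+1}(v_t-c_{t+1})=\theta_t(v_t-c_t)$, this sum telescopes. It is at most $\theta_1^2D^2/2$, and (C2) gives the first term of the lemma.

**Dual terms.** Let $M_s=\max_{s<t\le T}\|w_t-w_s\|^2\le4\Lambda^2$. For $1\le s\le T-2$,

$$\Theta_{s+2}(\delta_{s+1}-\delta_s)=\delta_s(\theta_s+2\theta_{s+1})\in\Big[0,\frac3{(T-s)(T-s+1)}\Big].$$

For each $t$, sum by parts in $s$ and discard the nonpositive boundary term at $s=t-1$. The dual terms are then at most

$$\frac{\theta_1^2M_0}2+\frac12\sum_{s=1}^{T-2}\Theta_{s+2}(\delta_{s+1}-\delta_s)M_s\le\frac{2\Lambda^2}T+\frac32\sum_{k=2}^{T-1}\frac{M_{T-k}}{k(k+1)}.$$

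The indices $k>T/2$ contribute at most $8\Lambda^2/T$ to the last sum. For $k\le T/2$, Lemma 1 and (B2) give $M_{T-k}\le k^2\rho^2$. These indices contribute at most

$$\int_0^\infty\min\{\rho^2,4\Lambda^2/k^2\}\,dk=4\Lambda\rho.$$

So the dual terms are at most $6\Lambda\rho+14\Lambda^2/T$. ∎

*Proof of Theorem 1.* Lemma 3 with $\bar\mu=\mu^*$, together with (B2), gives (A3). It also gives $\rho\le4D/T+40\Lambda/\sqrt T$. By (B3), Lemma 5 and $r_T\le\rho$,

$$F(\mu^T)-F^*\le\frac{D^2}{4T-2-2\log T}+8\Lambda\rho+\frac{14\Lambda^2}T.$$

Insert the bound on $\rho$ and multiply by $\beta$ to undo the normalization. This proves (A4). The last assertion follows since $4T-2-2\log T\ge2T$. ∎

## Appendix D Toy problems

Two explicit problems, both with $P=0$, show that Theorem 1 is sharp.

### Appendix D.1 Problem setting

***Problem A*** is the proximal point example of [10]. On $\mathbb R$, take

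$$A=1,\quad f=0,\quad g(\mu)=\frac{\beta D}{2T}|\mu|,\quad \nu^0=D,\quad\omega^0=0.$$

***Problem B*** uses the rotation between nearby subspaces that underlies the examples of [5]. Choose $\varphi$ with

$$T^{-1/2}\le\varphi\le T^{-1/2}+\pi/T,\qquad T\varphi\in\pi/2+\pi\mathbb Z.\tag{D1}$$

Identify $\mathbb C$ with $\mathbb R^2$. For $\mu\in\mathbb C$, take

$$A\mu=(\mu\cos\varphi,\mu\sin\varphi),\qquad f(\xi,\eta)=L|\eta|,\qquad g=0.$$

Start from $\nu^0=(\mathrm ia,0)$ and $\omega^0=(0,L)$, where $0\le a\le\Lambda=L/\beta$. The minimizer is $0$, and the initial distance is $a$.

### Appendix D.2 Results

*Proof of Theorem 2.* In Problem A, $\mu^t=\nu^t=D-tD/(2T)$ for $1\le t\le T$. Hence $R_T^2=\beta D^2/(4T^2)$, and every one of these iterates has error at least $\beta D^2/(4T)$.

In Problem B, suppose $\nu^t=(\xi_t,0)$ and $\omega^t=\beta(0,\eta_t)$. Then $\mu^{t+1}=\xi_t\cos\varphi-\eta_t\sin\varphi$. The next iterate has the same form, with

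$$\binom{\xi_{t+1}}{\eta_{t+1}}=\cos\varphi\begin{pmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\cos\varphi\end{pmatrix}\binom{\xi_t}{\eta_t},$$

provided that $|\eta_{t+1}|\le\Lambda$. This recursion has the solution

$$\xi_t=(\cos\varphi)^t(\mathrm ia\cos t\varphi-\Lambda\sin t\varphi),\qquad \eta_t=(\cos\varphi)^t(\mathrm ia\sin t\varphi+\Lambda\cos t\varphi),$$

so the proviso always holds. Moreover,

$$F(\mu^t)=L|\xi_t|\tan\varphi,\qquad R_t\ge\sqrt\beta\,|\xi_t|\tan\varphi.$$

For $T\ge16$ we have $\varphi\le2/\sqrt T\le1/2$, so $(\cos\varphi)^T\ge e^{-T\varphi^2}\ge e^{-4}$. Thus $|\xi_T|\ge e^{-4}\Lambda$, and $|\xi_t|\ge e^{-4}a$ for all $t\le T$.

The direct sum of Problem A and Problem B with $a=0$ proves the first assertion. For the second, use Problem A if $\beta\ge LT^{1/4}/D$. Otherwise use Problem B with $a=DT^{-1/4}$. ∎

## Appendix E Massive data classification

### Appendix E.1 Setting and results

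We return to the loss (A1) with $g=0$. As in [1], the proximal coefficient is $1$, that is, $P=I/\beta$, and the initial point is $(0,y,0)$. This is admissible because $0\in\partial f(y)$. Write

$$\gamma=\frac1{m\beta}.$$

The first iterate $\mu^1=(A^{\top}A+I/\beta)^{-1}A^{\top}y$ is the ridge regression estimator. Let $\mathcal C_m$ be the class of all data $(A,y)$ with $m$ samples that have a minimizer satisfying

$$m^{-1}\|y-A\mu^*\|^2+\|\mu^*\|^2\le4.$$

Below, $c$, $T_0$ and the constants implied by $\asymp$ are positive and absolute.

**Theorem 3.** (a) For all data, all $\beta>0$ and all $T\ge2$,

$$R_T^2\le\gamma,\qquad m^{-1/2}\|A\mu^T-A\mu^1\|\le2\gamma(T-1).$$

If $\beta=1$, then also $R_T^2\le1000/T$.

(b) If $m$ is divisible by $4$, $\beta\ge1/m$ and $T\ge T_0$, then

$$\sup_{\mathcal C_m}\big(F(\mu^T)-F^*\big)\asymp\frac1{1+\gamma T}+\frac\gamma{\sqrt T},\qquad \sup_{\mathcal C_m}R_T^2\asymp\frac\gamma{(1+\gamma T)^2}+\frac\gamma T.\tag{E1}$$

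The lower bounds use at most two features, with entries in $[-1,1]$. They are worst-case statements over feature matrices, and we do not claim that a particular activation generates these matrices.

### Appendix E.2 Proof of Theorem 3

Let $z_i$ be the $i$-th row of $A$ multiplied by $y_i$. Write $\ell_{i,t}=1-\langle z_i,\mu^t\rangle$ and $\omega_i^t=-y_ia_{i,t}/m$. Let $G=m^{-1}\sum_iz_iz_i^{\top}+\gamma I$, and let $\operatorname{clip}$ be the projection onto $[0,1]$. Then $a_{i,0}=0$, $G\mu^1=m^{-1}\sum_iz_i$, and for $t\ge1$ the algorithm reads

$$a_{i,t}=\operatorname{clip}(a_{i,t-1}+\ell_{i,t}/\gamma),\qquad G(\mu^{t+1}-\mu^t)=\frac\gamma m\sum_i(2a_{i,t}-a_{i,t-1})z_i.\tag{E2}$$

In the notation of Appendix B, $J^{\top}J=mG$, $\Lambda=\gamma\sqrt m$, and the first block of $w_t$ has entries $-\gamma y_ia_{i,t}$.

#### Appendix E.2.1 *Upper bounds*

Let $\Pi$ be the orthogonal projection onto the range of $J$. Since $g=0$, for $t\ge1$ we have

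$$x_{t+1}=\Pi(v_t-w_t)=x_t-\Pi(2w_t-w_{t-1}).$$

As $|2a_{i,t}-a_{i,t-1}|\le2$, each such step has length at most $2\gamma\sqrt m$. As $w_0=0$, we also have

$$h_2=x_2-x_1+q_1=(I-2\Pi)w_1,$$

so $r_2\le\Lambda$. Lemma 1 and (B2) now give the two displayed inequalities of (a).

Let $\beta=1$. If $T\le m$, then $R_T^2\le1/m\le1/T$. If $T\ge m$, apply Lemma 3 with $\bar\mu=0$. Then $\bar D^2\le m+2T\le3T$, so $R_T^2\le(2\sqrt3+28)^2/T\le1000/T$.

For $\gamma\le1$ and data in $\mathcal C_m$, we have $D\le2\sqrt m$. Theorem 1 gives the upper bounds in (E1) when $\gamma T\ge1$. When $\gamma T<1$, they follow from (a), because $\|A\mu^1\|\le\sqrt m$ implies $F(\mu^T)\le2+2\gamma T$.

#### Appendix E.2.2 *Lower bounds*

***Sample A.*** Suppose $\gamma\le1/2$ and $T\ge3$, and put $s=1/(2+2\gamma T)$. Let half of the $z_i$ equal $1$ and the other half equal $-(1-s)$. Then $\mu^*=1$, the data belong to $\mathcal C_m$, and $F(\mu)=1-s\mu/2$ on $[0,1]$. Also $1/2\le G\le2$.

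While $0\le\mu^t\le1/2$, all $a_{i,t}$ with $t\ge1$ equal $1$. By induction in (E2),

$$\mu^1=\frac s{2G},\qquad \mu^t=\frac{s(1+\gamma t)}{2G}\le\frac12\quad(2\le t\le T),$$

and $\nu^t=A\mu^t$ for $2\le t\le T$. Hence

$$F(\mu^T)-F^*\ge s/4,\qquad R_T^2\ge\gamma s^2/32.$$

These are the first terms in (E1).

***Sample B.*** Suppose $\gamma\le1$ and $\gamma\sqrt T\ge\kappa$, where $\kappa$ is a large absolute constant. Here $o(1)$ denotes a quantity that tends to zero uniformly as $\kappa\to\infty$. Take $m/4$ copies of each of

$$z_1=(1,\epsilon),\quad z_2=(1,-\epsilon),\quad z_3=(-1,0),\quad z_4=(0,\epsilon/4).$$

Copies have equal multipliers. The matrix $G$ is diagonal, with $G_{22}=\gamma+33\epsilon^2/64$. With $\varphi$ as in (D1), choose $\epsilon\in(0,1)$ so that $\epsilon^2/(2G_{22})=\sin^2\varphi$. Then $\|G\|\le2$.

The weights $a^*=(3/8,5/8,1,1)$ satisfy $\sum_{i=1}^4a_i^*z_i=0$. For any $\mu$, with $\ell_i=1-\langle z_i,\mu\rangle$, it follows that

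$$F(\mu)=\frac34+\frac14\sum_{i=1}^4\big((\ell_i)_+-a_i^*\ell_i\big)\ge\frac34+\frac3{32}|\ell_2-\ell_1|.\tag{E3}$$

Thus $\mu^*=(1,0)$ is a minimizer, $F^*=3/4$, and the data belong to $\mathcal C_m$.

*The sum of the first two multipliers settles.* Lemma 3 gives $r_t/\Lambda\le4/(\gamma t)+28/\sqrt t$. This is at most $10^{-3}$ for $t\ge t_0:=\lceil C_0/\gamma\rceil$, where $C_0$ is a large absolute constant. For large $\kappa$ we have $t_0+1<T$.

By (B1), $J^{\top}w_t=-J^{\top}d_t$. Together with (B2), this gives, for $t\ge t_0$,

$$|a_{i,t}-a_{i,t-1}|\le0.002,\qquad |a_{1,t}+a_{2,t}-a_{3,t}|\le0.006.\tag{E4}$$

If $a_{3,t}<1$, then (E2) gives $\ell_{3,t}\le0.002$. In that case $\ell_{1,t}+\ell_{2,t}=4-2\ell_{3,t}>2$, so one of $a_{1,t},a_{2,t}$ equals $1$. Whether or not $a_{3,t}=1$, we obtain

$$|a_{1,t}+a_{2,t}-1|\le0.006\qquad(t\ge t_0).\tag{E5}$$

*Their difference oscillates.* Put

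$$b_t=a_{1,t}-a_{2,t}+a_{4,t}/4,\qquad \zeta_t=(\ell_{2,t}-\ell_{1,t})/\gamma.$$

The second coordinate of the updates gives

$$\zeta_1=\frac{\sin^2\varphi}{4\gamma},\qquad \zeta_{t+1}=\zeta_t+(2b_t-b_{t-1})\sin^2\varphi.\tag{E6}$$

Hence $|\zeta_t|\le\varphi^2(\gamma^{-1}+4t)$. Since clipping is nonexpansive, $|a_{1,t}-a_{2,t}|\le\sum_{j\le t}|\zeta_j|$. Also $\ell_{4,t}=1-\gamma\zeta_t/8$, so $a_{4,t}=1$ from $t=2$ onward as long as $|\zeta_t|\le1$. Because $\varphi t_0=o(1)$, these facts give

$$a_{4,t_0}=1,\qquad b_{t_0}=\tfrac14+o(1),\qquad \zeta_{t_0+1}/\varphi=o(1).\tag{E7}$$

Suppose that $t\ge t_0$, $a_{4,t}=1$ and $|b_t|\le1/2$. Then $|a_{1,t}-a_{2,t}|\le3/4$. By (E4) and (E5), both $a_{1,t+1}$ and $a_{2,t+1}$ lie in $(0,1)$, so neither was clipped. Therefore $|\zeta_{t+1}|\le0.004$, $a_{4,t+1}=1$, and

$$b_{t+1}=b_t-\zeta_{t+1}.$$

With (E6), this gives $b_{t+1}=(2b_t-b_{t-1})\cos^2\varphi$ for $t>t_0$, for as long as the supposition holds. The characteristic roots are $e^{\pm\mathrm i\varphi}\cos\varphi$. Hence, for some $\chi\in\mathbb C$,

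$$b_{t_0+j}=(\cos\varphi)^j\operatorname{Re}(\chi e^{\mathrm ij\varphi})\quad(j\ge0),$$

$$\zeta_{t_0+j}=\sin\varphi\,(\cos\varphi)^{j-1}\operatorname{Im}(\chi e^{\mathrm ij\varphi})\quad(j\ge1).$$

By (E7), $\chi=1/4+o(1)$. So $|b_t|\le1/2$ persists, and the formulas hold for all $j$ by induction.

Now (D1) and $\varphi t_0=o(1)$ give $|\zeta_T|\ge c/\sqrt T$. By (E3) and the definition of $R_T$,

$$F(\mu^T)-F^*\ge\tfrac3{32}\gamma|\zeta_T|,\qquad R_T^2\ge\tfrac18\gamma\zeta_T^2.$$

These are the second terms in (E1).

Finally, take $T_0=4\kappa^2$. If $\gamma\sqrt T<\kappa$, then $\gamma<1/2$ and the first terms in (E1) dominate up to constants, so Sample A suffices. If $\gamma>1/2$, the second terms dominate and Sample B suffices. Otherwise both samples are available. ∎

### Appendix E.3 Consequences for the equivalent model

The worst-case statements below concern $\mathcal C_m$ with $m$ divisible by $4$.

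#### Appendix E.3.1 *The effect of the sample size*

Take $\beta=1$, as in [1], and stop when $R_t^2<tol$. By Lemma 1 and (B2), $R_t^2\ge R_T^2/2$ for $t\le T$. Thus (E1) shows that, for $m\cdot tol\le c$, the worst-case number of iterations has exact order

$$\sqrt{\frac m{tol}}+\frac1{m\cdot tol}.$$

This count reaches order $1/tol$ when $m\cdot tol$ is a small constant. By Theorem 3(a), no data set of any size or conditioning needs more than $2+1000/tol$ iterations.

Once $m>1/tol$, the algorithm stops by its second iteration on every data set. Its training scores then differ from those of ridge regression by at most $2/m$ in root mean square. The SUSY experiment of [1], with $m=4\times10^6$ and $tol>10^{-5}$, lies in this range.

So the iteration count must eventually fall and level off, but this does not show that the hinge loss has been minimized. Sample A with $T=m$ keeps an error of at least $1/16$ for all of the first $m$ iterations.

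#### Appendix E.3.2 *The effect of the penalty*

Suppose instead that the algorithm runs for a prescribed number of iterations, in order to reach hinge error $\varepsilon\le c$. By (E1), the penalty $\beta=1$ needs at least $cm/\varepsilon$ iterations in the worst case. The penalty $\beta=1/m$, which matches the normalization of the loss, needs order $\varepsilon^{-2}$. The choice

$$\beta=\frac{T^{1/4}}m$$

needs only $T\asymp\varepsilon^{-4/3}$ iterations, independently of $m$ and $N$. No constant penalty $\beta\ge1/m$ improves this order.
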